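# Distortion Under Public-Spirited Sortition

Claude

*Autonomous unpublished manuscript*

Public spirit is known to bound the *distortion* of voting, and deliberation is the main proposed way to cultivate it. Deliberation, however, usually takes place in a small panel chosen by lot. We ask how much of the guarantee survives when only the panel votes. Suppose that $k$ voters are drawn independently and uniformly. Each ranks $m$ alternatives, placing weight at least $\gamma$ on the welfare of the whole population. For all $k$, $m$ and $0<\gamma\le 1/2$, we show that the best distortion of a randomized rule is, up to absolute constants,
$$\min\{m,\ (\gamma m)^{1/(k+1)}/\gamma\}.$$
We then fix $k$ and $\gamma\in(0,1)$ and let $m$ grow. An optimal rule must sometimes overrule a unanimous panel. For odd $k$, the best Condorcet consistent rule has distortion $\Theta(m^{2/(k+1)})$, so deferring to the panel's majority wastes about half of its seats. Determinism costs much less: a non-explicit deterministic rule has distortion $O((m\log m)^{1/k})$, a loss of at most one seat up to the logarithmic factor.

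# 1 INTRODUCTION

A city with 100 equally sized districts must fund one project. One project is citywide and gives every resident utility 1. For each pair of districts there is also a local project, which gives utility 3 to the residents of those two districts and 0 to everyone else. Residents are quite public-spirited: they judge a project half by their own utility and half by the city's average utility. Each then ranks her own local projects first and the citywide project next.

If everyone votes, the citywide project beats each rival with 98% support. Now let the city consult two random residents instead. Whoever they are, some local project serves them both, and both prefer it to the citywide one. That project yields 6% of the optimal welfare.

The voters in this example follow the model of Flanigan, Procaccia, and Wang [2023], henceforth FPW. They showed that public spirit bounds the *distortion*, the worst-case ratio between the optimal welfare and the winner's welfare, with no restriction on the nonnegative utilities. They propose creating public spirit through deliberation, and point to citizens' assemblies and deliberative polls. Their theorems use a ballot from every voter, though, and these institutions seat only a random sample.

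The difference matters because utilities are unrestricted. Nearly all the value of the best alternative may belong to people who will almost never be seated. The panel's public spirit is then the only channel through which those people count. This leads to our question:

> *How much welfare can a random panel of $k$ public-spirited voters secure for the whole population, and how should its ballots be counted?*

## 1.1 Results and Contributions

**Section 2: A model of public-spirited panels.** We keep FPW's voters, each with public spirit at least $\gamma$. The rule sees only the rankings of $k$ independent uniform draws. Welfare is that of the whole population, in expectation.

**Section 3: The optimal distortion.** Let
$$D(k,m,\gamma):=\min\{m,\ (\gamma m)^{1/(k+1)}/\gamma\}.$$
For $\gamma\in(0,1)$, we give an explicit randomized rule with distortion at most $2e\cdot D$, and we prove that every rule has distortion at least $\frac{1-\gamma}{2}\cdot D$. For $\gamma\le1/2$, these bounds match up to an absolute constant in all three parameters. For fixed $\gamma$, one ballot gives distortion of order $\sqrt m$, two give $m^{1/3}$, and constant distortion takes $\Theta(\log m)$.

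**Section 4: The price of deferring to the panel.** Fix $k$ and $\gamma\in(0,1)$. Every weakly unanimous rule has distortion $\Omega(m^{1/k})$, so none is optimal. For odd $k$, every Condorcet consistent rule has distortion $\Omega(m^{2/(k+1)})$, and maximal lotteries attain this order. The lower bound covers COPELAND and SLATER, which have constant distortion when everyone votes.

**Section 5: Deterministic rules.** The draw of the panel can supply the rule's randomness. For fixed $k$, we prove that some deterministic rule has distortion $O((m\log m)^{1/k}/\gamma)$. We do not determine the exact deterministic exponent, which lies between $1/(k+1)$ and $1/k$. We do show that $1/k$ is the exact exponent for welfare secured with constant probability. With $O(\log m)$ seats, an explicit deterministic rule has distortion $O(1/\gamma)$.

## 1.2 Related Work

**Distortion under public spirit.** When everyone votes, FPW show that COPELAND has distortion $(2/\gamma-1)^2$. Bedaywi et al. [2025] determine the optimal orders for small $\gamma$. These are $\min\{m,1/\gamma\}/\gamma$ for deterministic rules and $\min\{m,1/\gamma\}$ for randomized rules, the latter via maximal lotteries. Their randomized bound is the large-$k$ limit of ours. Recovering it from $O(\log m)$ samples is a routine concentration argument. Our contribution is the full tradeoff, including panels too small to estimate all pairwise margins.

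**Decisions by random panels.** The closest work is by Caragiannis et al. [2024]. Under metric costs, they show that the optimum of a panel of size $O(\varepsilon^{-2}\log(m/\varepsilon))$ has expected distortion $1+\varepsilon$. Their Theorem 3 creates one decoy alternative per possible panel, a device we adapt in Section 4. Fain et al. [2019] and Anagnostides et al. [2022] study metric distortion from sampled voters. Meir et al. [2021] and Brustle et al. [2025] study panel size for binary issues, budgeting and facility location. All of these restrict preferences in ways we do not. The expression $m^{1/(k+1)}$ also appears in Amanatidis et al. [2021], for a different resource: $O(k\log m)$ cardinal queries to every voter.

**Techniques.** Our optimal rule uses multiplicative weights [Freund and Schapire, 1999], with a learning rate that can be polynomial in $m$. Brandl and Brandt [2024] also update a lottery using random voters, but their process approaches a maximal lottery, which we show is suboptimal on small panels. Section 5 uses a form of sequential elimination [Bouveret et al., 2017]. It also borrows the idea of taking random bits from the input [Goldreich and Wigderson, 2002], the flat-source argument of Chor and Goldreich [1988], and the coin of von Neumann [1951].

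# 2 MODEL

## 2.1 Public-Spirited Voters

There are $n$ voters and $m\ge2$ alternatives. Voter $i$ has utility $u_i(a)\ge0$ for alternative $a$, and the *welfare* of $a$ is $w(a):=\frac1n\sum_i u_i(a)$. We fix a highest-welfare alternative $a^*$ and scale utilities so that $w(a^*)=1$. For a lottery $\mu$, let $w(\mu):=\sum_a\mu(a)w(a)$.

Following FPW, voter $i$ has a public spirit level $\gamma_i\in[0,1]$ and ranks alternatives by decreasing *PS-value*
$$v_i(a):=(1-\gamma_i)u_i(a)+\gamma_i w(a),$$
breaking ties arbitrarily. A *$\gamma$-instance* consists of utilities, levels $\gamma_i\ge\gamma$, and rankings consistent with them. We write $a\succeq_i b$ if $a=b$ or $i$ ranks $a$ ahead of $b$. The *support* of $a$ is
$$q(a):=|\{i:a\succeq_i a^*\}|/n.$$

A voter's ranking is the one she would submit after deliberating, so only seated voters need to deliberate.

## 2.2 Panels and Rules

A *panel* has $k\ge1$ seats, filled by independent uniform draws from the voters. We write $\succeq_t$ for the ranking in seat $t$. A *rule* $f$ maps the sequence of $k$ rankings to a lottery over alternatives. We call a rule

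- *deterministic* if this lottery is always a point mass;
- *weakly unanimous* if it never elects $b$ when some $a$ is ahead of $b$ in every seat;
- *Condorcet consistent* if it elects $a$ with certainty whenever $a$ beats each other alternative in a strict majority of seats.

## 2.3 Distortion of Panel Rules

The distortion of $f$ is
$$\mathrm{dist}(f,\gamma):=\sup\frac{1}{\mathbb E[w(f)]}.$$
The supremum ranges over all $n$ and all $\gamma$-instances with $m$ alternatives. The expectation is over the panel and the rule's lottery. All our lower bounds use instances with $\gamma_i=\gamma$ for every $i$.

# 3 DISTORTION BOUNDS FOR PANELS

Section 3.1 relates welfare to support in both directions. Sections 3.2 and 3.3 then give matching bounds for unrestricted rules. Table 1 compares these with the bounds of later sections.

| Class of rules | Upper bound | Lower bound |
|---|---|---|
| All rules | $O(m^{1/(k+1)})$ (Thm. 3.3) | $\Omega(m^{1/(k+1)})$ (Thm. 3.5) |
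| Deterministic | $O((m\log m)^{1/k})$ (Thm. 5.1) | $\Omega(m^{1/(k+1)})$ (Thm. 3.5) |
| Weakly unanimous | $O(m^{2/(k+1)})$, odd $k$ (Prop. 4.2) | $\Omega(m^{1/k})$ (Thm. 4.1) |
| Condorcet consistent, odd $k$ | $O(m^{2/(k+1)})$ (Prop. 4.2) | $\Omega(m^{2/(k+1)})$ (Thm. 4.1) |

Table 1. The best distortion in each class, for fixed $k$ and fixed $\gamma\in(0,1)$.

## 3.1 Key Lemmas

The first lemma is a weaker form of FPW's Lemma 3.1. It is the only fact about public spirit that our upper bounds use.

**Lemma 3.1 (FPW).** *In every $\gamma$-instance with $\gamma>0$, every alternative satisfies $w(a)\ge\gamma\, q(a)$.*

*Proof.* Let $z=(1-\gamma)/\gamma$. If $a\succeq_i a^*$, then $v_i(a)\ge v_i(a^*)\ge\gamma_i$. Dividing by $\gamma_i$ gives $z\,u_i(a)+w(a)\ge1$. Summing over these voters and dividing by $n$ gives $(z+q(a))\,w(a)\ge q(a)$. Finally, $z+q(a)\le1/\gamma$. □

The second lemma is a near converse for symmetric profiles. It gives all the utility for the best alternative to a single voter.

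**Lemma 3.2.** *Let $\gamma\in(0,1)$. Suppose that some voter ranks $b$ first, and that every $a\ne b$ is ranked ahead of $b$ by the same fraction $\rho$ of voters. Then these rankings belong to a $\gamma$-instance with $a^*=b$ and $w(a)\le\gamma\rho/(1-\gamma)$ for all $a\neq b$.*

*Proof.* Set every $\gamma_i=\gamma$. One voter who ranks $b$ first has utility $n$ for it, and all others have utility 0 for it, so $w(b)=1$. Let $x=\gamma/(1-\gamma+\gamma\rho)$. For $a\ne b$, set $u_i(a)=x$ if $i$ ranks $a$ ahead of $b$, and $u_i(a)=0$ otherwise. Then $w(a)=\rho x\le\min\{1,\gamma\rho/(1-\gamma)\}$.

For any voter, the alternatives ahead of $b$ have PS-value $(1-\gamma)x+\gamma\rho x=\gamma$. Those behind $b$ have PS-value $\gamma\rho x\le\gamma$. The PS-value of $b$ is $\gamma$, except for the special voter, for whom it is larger and who ranks $b$ first. Every ranking is therefore consistent. □

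## 3.2 Upper bound

The rule REWEIGHT passes a lottery along the panel, and each panelist moves weight sharply toward her favorite part of it. It has a parameter $\lambda>0$ and starts from the uniform lottery $\mu_0$. For $t=1,\dots,k$, it sets
$$R_t(a):=\sum_{c\,\succeq_t\, a}\mu_{t-1}(c),\qquad \mu_t(a):=\frac{\mu_{t-1}(a)\exp(-e\lambda R_t(a))}{Z_t},$$
where $Z_t$ normalizes $\mu_t$. Its output is the lottery
$$\frac12\,\mu_k+\frac1{2k}\sum_{t=1}^{k}\mu_{t-1}.$$

The two terms cover two cases. If panelists tend to rank much of the current lottery above $a^*$, then the intermediate lotteries have high support, and hence high welfare. If they do not, then $a^*$ gains a factor of about $\lambda$ per seat, and the final lottery gives it substantial weight.

**Theorem 3.3.** *For all $k$, $m$ and $\gamma\in(0,1]$, some rule has distortion at most $2e\cdot D(k,m,\gamma)$. More precisely, in every $\gamma$-instance, REWEIGHT has expected welfare at least*
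$$\frac12\min\left\{\frac{\gamma}{e\lambda},\ \frac{\lambda^k}{m}\right\}.\tag{1}$$

*Proof.* Let $\bar R:=\frac1k\sum_t\mathbb E[R_t(a^*)]$. Seat $t$ is independent of $\mu_{t-1}$, so by Lemma 3.1,
$$\mathbb E[R_t(a^*)]=\mathbb E\Big[\sum_a\mu_{t-1}(a)q(a)\Big]\le\frac{\mathbb E[w(\mu_{t-1})]}{\gamma}.$$
The intermediate lotteries thus contribute at least $\gamma\bar R/2$ to the expected welfare. This proves (1) if $\bar R\ge1/(e\lambda)$.

Suppose instead that $\bar R<1/(e\lambda)$. Taken in the order of seat $t$'s ranking, the numbers $R_t(a)$ are the right endpoints of consecutive intervals of lengths $\mu_{t-1}(a)$ that tile $[0,1]$. Since $\exp(-e\lambda x)$ is decreasing,
$$Z_t\le\int_0^1\exp(-e\lambda x)\,dx\le\frac1{e\lambda}.$$
Hence $\mu_k(a^*)\ge\frac{(e\lambda)^k}{m}\exp\big(-e\lambda\sum_tR_t(a^*)\big)$. By Jensen's inequality,
$$\mathbb E[w(\mu_k)]\ge\mathbb E[\mu_k(a^*)]\ge\frac{(e\lambda)^k}{m}\exp(-e\lambda k\bar R)\ge\frac{\lambda^k}{m},$$
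which again proves (1).

If $\gamma m\ge1$, take $\lambda=(\gamma m)^{1/(k+1)}$. Then $\lambda^k/m=\gamma/\lambda=1/D$, so (1) gives distortion at most $2eD$. If $\gamma m<1$, then $D=m$, and the uniform lottery has distortion at most $m$. □

A designer who does not know $\gamma$ can take $\lambda=m^{1/(k+1)}$. By (1), this one rule has distortion at most $2e\,m^{1/(k+1)}/\gamma$ for every $\gamma>0$.

## 3.3 Lower bound

We hide $a^*$ in the top $p$ fraction of otherwise random rankings. About $mp^k$ alternatives land in that region in all $k$ seats, and the rule cannot tell which of them is $a^*$.

**Lemma 3.4.** *For every rule $f$, every $\gamma\in(0,1)$ and every $p\in(0,1]$, there is a $\gamma$-instance in which $f$ elects $a^*$ with probability at most $1/(mp^k)$, and every other alternative has welfare at most $\gamma p/(1-\gamma)$.*

*Proof.* Let $r=\lceil pm\rceil$. For each alternative $b$, form an electorate with one voter for each of the $r(m-1)!$ rankings that place $b$ among the first $r$ positions. In this electorate, any sequence $\boldsymbol\sigma$ of $k$ rankings is drawn with probability at most $(m/r)^k(m!)^{-k}$. Writing $\Pr_b$ for probability in this electorate,
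$$\sum_b{\Pr}_b[f\text{ elects }b]\le\frac{(m/r)^k}{(m!)^k}\sum_{\boldsymbol\sigma}\sum_b f(\boldsymbol\sigma)(b)=(m/r)^k\le p^{-k}.$$
Choose a $b$ whose term is at most $1/(mp^k)$.

In its electorate, some voter ranks $b$ first, and on average $(r-1)/2$ alternatives precede $b$. By symmetry, each $a\ne b$ precedes $b$ for a fraction $\rho=\frac{r-1}{2(m-1)}\le p$ of the voters. Lemma 3.2 completes the proof. □

**Theorem 3.5.** *For all $k$, $m$ and $\gamma\in(0,1)$, every rule has distortion at least $\frac{1-\gamma}{2}D(k,m,\gamma)$.*

*Proof.* Apply Lemma 3.4 with $p=\min\{1,(\gamma m)^{-1/(k+1)}\}$. If $\gamma m\ge1$, then $1/(mp^k)=\gamma p=1/D$. Otherwise $p=1$, and both quantities are at most $1/m=1/D$. In either case the expected welfare is at most $\frac1D+\frac1{(1-\gamma)D}\le\frac2{(1-\gamma)D}$. □

Solving both theorems for $k$ tells us how many seats are needed to approach the order $1/\gamma$ available when everyone votes.

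**Corollary 3.6.** *Let $1/m\le\gamma\le1/2$ and $C>2e$. Distortion $C/\gamma$ is achievable if $k+1\ge\frac{\ln(\gamma m)}{\ln(C/(2e))}$, and is not achievable if $k+1<\frac{\ln(\gamma m)}{\ln(4C)}$.*

# 4 THE PRICE OF DEFERRING TO THE PANEL

REWEIGHT sometimes elects an alternative to which the entire panel prefers another. We now show that this is unavoidable, and that following the panel's majority is costlier still.

**Theorem 4.1.** *Let $\gamma\in(0,1)$, and let $f$ be a possibly randomized rule.*

1. *If $f$ is weakly unanimous, then $\mathrm{dist}(f,\gamma)\ge\frac{1-\gamma}{2e\gamma}(m-1)^{1/k}$.*
2. *If $k$ is odd and $f$ is Condorcet consistent, then $\mathrm{dist}(f,\gamma)\ge\frac{1-\gamma}{2e\gamma}(m-1)^{2/(k+1)}$.*

The proof, in Appendix A.1, extends our opening example. We divide the voters into groups and give every set of $h$ groups a decoy that they all prefer to $a^*$. With $h=k$, some decoy beats $a^*$ unanimously. With $h=(k+1)/2$, some decoy beats $a^*$ by a majority, but we also need it to beat the other decoys. We arrange this by listing the decoys in one order ahead of $a^*$ and in the opposite order behind it.

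The second exponent is exact. A *maximal lottery* [Fishburn, 1984] is a lottery whose expected majority margin against every alternative is nonnegative. One always exists, and selecting one is both Condorcet consistent and weakly unanimous.

**Proposition 4.2.** *For odd $k$ and $\gamma\in(0,1]$, selecting a maximal lottery of the panel has distortion at most $16(k+1)\,m^{2/(k+1)}/\gamma$.*

We prove this in Appendix A.2. In terms of the exponent of $m$, the best Condorcet consistent rule therefore achieves with $2k+1$ seats what REWEIGHT achieves with $k$.

# 5 DETERMINISTIC RULES

A public that accepts choosing a panel by lot may still object to choosing the outcome by lot. We therefore ask what is possible when the winner is a function of the ballots.

Both rules in this section rest on one dichotomy. If many voters submit the same ballot, then its first choice has high support. If ballots rarely coincide, then the panel contains enough randomness to imitate a randomized rule. Both rules use the order of the seats, and neither needs to know $\gamma$.

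## 5.1 Panels of fixed size

**Theorem 5.1.** *For every $k$ there is a $c_k>0$ with the following property. For every $m$, there is a deterministic rule $f$ such that, for all $\gamma\in(0,1]$ and all $\gamma$-instances,*
$$\Pr\left[w(f)\ge c_k\,\gamma\,(m\ln m)^{-1/k}\right]\ge c_k.$$
*In particular, $\mathrm{dist}(f,\gamma)\le c_k^{-2}(m\ln m)^{1/k}/\gamma$.*

The proof is in Appendix B.1. We fix the coin flips of a randomized rule separately for each possible panel, and take a union bound over electorates. An electorate with $s$ distinct ballots generates $s^k$ panels, so the union bound succeeds when $s^k$ exceeds the number of bits needed to describe those ballots.

With full rankings this number is about $sm\log m$, which would give the exponent $1/(k-1)$. We therefore design a randomized rule that reads only the top $m/s$ positions of each ballot. The description then has about $m\log m$ bits, which gives $1/k$.

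For welfare secured with constant probability, no rule improves on this exponent, even with randomization.

**Proposition 5.2.** *For every rule, every $\gamma\in(0,1)$ and every $\delta\in[1/m,1]$, there is a $\gamma$-instance in which the winner's welfare exceeds $\frac{\gamma}{1-\gamma}(\delta m)^{-1/k}$ with probability at most $\delta$.*

*Proof.* Apply Lemma 3.4 with $p=(\delta m)^{-1/k}$. □

## 5.2 Panels of logarithmic size

With more seats, some can be set aside to produce random bits, and the construction becomes explicit.

**Proposition 5.3.** *With $k=5\lceil\log_2m\rceil+5$ seats, an explicit deterministic rule has distortion at most $16e/\gamma$ for every $\gamma\in(0,1]$.*

The proof is in Appendix B.2. For small $\gamma$ and $m\ge1/\gamma$, every deterministic rule applied to the full electorate has distortion $\Omega(1/\gamma^2)$ [Bedaywi et al., 2025]. In that regime, a society committed to deterministic counting gets a better guarantee, in expectation over the draw, by consulting a small panel than by consulting everyone.

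# 6 DISCUSSION

The welfare benefits of public spirit do not require deliberation at the scale of the electorate. The number of people who must deliberate is independent of the population size and logarithmic in the number of alternatives. Below that number, the counting method matters polynomially, and rules that perform well in a full election can use the seats poorly.

Our main assumption is that panelists can assess the welfare of the whole population, for instance through testimony and evidence. They need not do so exactly. Suppose they overestimate utilities and welfares by factors of at most $\delta^*$ and $\eta^*$, as in FPW's error model. FPW's Lemma 5.4 then gives $w(a)\ge\gamma q(a)/(\delta^*+\eta^*)$, so all our upper bounds hold with $\gamma/(\delta^*+\eta^*)$ in place of $\gamma$.

## 6.1 Future work

**The remaining exponents.** For deterministic rules, we leave a gap between $1/(k+1)$ and $1/k$. For weakly unanimous rules with odd $k\ge3$, we leave a gap between $1/k$ and $2/(k+1)$.

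**Realistic selection.** Real assemblies are drawn from volunteers and must meet quotas. If volunteers are more public-spirited than others but less representative, it is unclear which effect dominates.

# A SUPPLEMENTAL MATERIAL FOR SECTION 4

## A.1 Proof of Theorem 4.1

Let $h=k$ for part 1 and $h=(k+1)/2$ for part 2. Set
$$N:=\max\{h,\ \lfloor h(m-1)^{1/h}/e\rfloor\}.$$
Then $\binom Nh\le m-1$. This is immediate if $N=h$, and otherwise follows from $\binom Nh\le(eN/h)^h$. Since $\max\{1,\lfloor y\rfloor\}\ge y/2$ for all $y\ge0$, we also have $h/N\le2e(m-1)^{-1/h}$.

**Construction.** Fix an alternative $b$, call the others *decoys*, and number the decoys. Assign each decoy $c$ an $h$-element set $I_c\subseteq[N]$, using every such set at least once. There are $N$ groups of $T$ voters each. Voters in group $j$ rank

1. the decoys with $j\in I_c$, in increasing order;
2. then $b$;
3. then the remaining decoys, in decreasing order.

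One extra voter ranks $b$ first and the decoys arbitrarily.

Each decoy precedes $b$ for a fraction $hT/(NT+1)\le h/N$ of the voters. Lemma 3.2 gives a $\gamma$-instance with $a^*=b$, in which every decoy has welfare at most $\frac{\gamma}{1-\gamma}\cdot\frac hN$.

**Claim.** *If the extra voter is not seated, then $f$ does not elect $b$.*

Call a decoy *high* in a seat if it precedes $b$ there, and *low* otherwise. Any $h$ seats involve at most $h$ groups, so some decoy is high in all of them. In part 1, this decoy precedes $b$ in every seat, which proves the claim.

In part 2, let $c$ be the lowest-numbered decoy that is high in a strict majority of seats. We check that $c$ beats every other alternative.

- In each seat where $c$ is high, it precedes $b$ and every decoy $c'>c$. So $c$ beats all of these.
- A decoy $c'<c$ is low in a strict majority of seats, because $k$ is odd. In each such seat $c$ precedes $c'$: either $c$ is high, or both are low and appear in decreasing order.

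Hence $f$ elects $c$, which proves the claim.

**Distortion.** The extra voter is seated with probability at most $k/(NT+1)$. Therefore
$$\mathbb E[w(f)]\le\frac{k}{NT+1}+\frac{2e\gamma}{1-\gamma}(m-1)^{-1/h}.$$
Letting $T\to\infty$ proves both parts. □

## A.2 Proof of Proposition 4.2

Write $k=2h-1$, and let $X(a)$ be the number of seats $t$ with $a\succeq_t a^*$. Let $a'$ be the winner. Its expected margin against $a^*$ is nonnegative, so $\mathbb E[X(a')]\ge k/2=h-\frac12$. Since $X(a')\le h-1+h\cdot\mathbf 1[X(a')\ge h]$, it follows that
$$\Pr[X(a')\ge h]\ge\frac1{2h}.$$

Let $\theta=m^{-1/h}/8$. By a union bound, the probability that some $a$ with $q(a)<\theta$ has $X(a)\ge h$ is at most
$$m\binom kh\theta^h\le\frac{2^{2h-1}}{8^h}=2^{-h-1}\le\frac1{4h}.$$
Thus $q(a')\ge\theta$ with probability at least $1/(4h)$. By Lemma 3.1, the distortion is at most $4h/(\gamma\theta)=16(k+1)\,m^{2/(k+1)}/\gamma$. □

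# B SUPPLEMENTAL MATERIAL FOR SECTION 5

## B.1 Proof of Theorem 5.1

Let $\beta:=2^{-k-1}/k$ and $s:=\lceil C_k(m\ln m)^{1/k}\rceil$. Choose $C_k$, depending only on $k$, large enough that for all $m\ge2$,
$$s\ge2/\beta\qquad\text{and}\qquad 2(\beta/8)^2s^k>2km\ln m+m.\tag{2}$$
In particular $s^k>m$. By Lemma 3.1, it suffices to find a deterministic rule that, in every instance, elects an alternative of support at least $\beta/(2s)$ with probability at least $2^{-k}\beta/8$.

If $s>m$, elect the first choice of seat 1. At most half of the voters have a first choice shared by less than a $1/(2m)$ fraction of voters. So the winner has support at least $1/(2m)>1/(2s)$ with probability at least $1/2$.

From now on assume $s\le m$, which forces $k\ge2$.

**Step 1: A randomized rule that reads short ballots.** Let $r_t:=\lceil m/s^t\rceil$. Then $r_0=m$, $r_k=1$ and $r_{t-1}\le s\,r_t$. A voter's *list* is the sequence of her first $r_1$ alternatives.

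The rule SIEVE starts with the set $S_0$ of all alternatives. For $t=1,\dots,k$, the set $S_t$ consists of the first $r_t$ members of $S_{t-1}$ on the list in seat $t$, or all that appear there if there are fewer. The rule picks $t\in[k]$ uniformly and elects a uniform member of $S_t$. If $S_t$ is empty, it elects a fixed alternative.

**Lemma B.1.** *Let $Q$ be any distribution over rankings, let $b$ be any alternative, and let $G:=\{a:\Pr_Q[a\succeq b]\ge\beta/s\}$. If the seats are filled independently from $Q$, then SIEVE elects a member of $G$ with probability at least $\beta$.*

*Proof.* Let $E_t$ be the event that $|S_t|=r_t$ and $a\succeq_t b$ for all $a\in S_t$. We first show that $\sum_t\Pr[E_t]\ge2^{-k}$.

If $b$ is missing from a random list with probability at least $1/2$, then $\Pr[E_1]\ge1/2$. Otherwise, with probability at least $2^{-k}$, $b$ is on all $k$ lists. On that event there are two possibilities:

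- $b\in S_k$. Then $S_k=\{b\}$, and $E_k$ occurs.
- $b\in S_{t-1}\setminus S_t$ for some $t$. Then $r_t$ members of $S_{t-1}$ precede $b$ on list $t$, and $E_t$ occurs.

Next, let $B_t$ count the alternatives $a\in S_{t-1}\setminus G$ with $a\succeq_t b$. Seat $t$ is independent of $S_{t-1}$, so $\mathbb E[B_t]\le r_{t-1}\beta/s\le\beta r_t$. On $E_t$, at least a fraction $1-B_t/r_t$ of $S_t$ lies in $G$. The winner therefore lies in $G$ with probability at least
$$\frac1k\sum_{t=1}^k(\Pr[E_t]-\beta)\ge\frac{2^{-k}}k-\beta=\beta.\qquad\square$$

**Step 2: Fixing the coin flips.** Let $Y$ be the set of possible lists, ordered lexicographically. For $\boldsymbol\tau=(\tau_1,\dots,\tau_k)\in Y^k$, let $F(\boldsymbol\tau)$ be the lottery obtained by swapping seats 1 and 2 with probability $1/2$ and then running SIEVE. Then $F$ is symmetric in its first two arguments, and Lemma B.1 also holds for $F$.

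A *box* is a set $A_1\times\dots\times A_k\subseteq Y^k$ with every $|A_t|=s$. We claim that there is a map $g$ from $Y^k$ to alternatives such that, for every box $A$ and every set $G$ of alternatives,
$$\frac1{s^k}\sum_{\boldsymbol\tau\in A}\mathbf 1[\tau_1>\tau_2]\,\Big(\mathbf 1[g(\boldsymbol\tau)\in G]-F(\boldsymbol\tau)(G)\Big)\ge-\frac\beta8.\tag{3}$$

To see this, draw each $g(\boldsymbol\tau)$ independently from $F(\boldsymbol\tau)$. For fixed $A$ and $G$, the $s^k$ summands are independent, have mean zero, and each lie in an interval of length at most 1. By Hoeffding's inequality, (3) fails with probability at most $\exp(-2(\beta/8)^2s^k)$.

Since $sr_1\le m+s\le2m$, there are at most $|Y|^{ks}\le m^{r_1ks}\le m^{2km}$ boxes. There are $2^m$ sets $G$. By (2), the total failure probability is less than 1, so a suitable $g$ exists.

Fix such a $g$, and define the deterministic rule
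$$f(\boldsymbol\tau):=\begin{cases}\text{the first entry of }\tau_1&\text{if }\tau_1\le\tau_2,\\ g(\boldsymbol\tau)&\text{if }\tau_1>\tau_2.\end{cases}$$

**Step 3: Analysis.** Fix an instance. Call a list *heavy* if more than a $1/(2s)$ fraction of the voters have it, and *light* otherwise.

*Case 1: At least half of the voters have heavy lists.* With probability at least $1/8$, both $\tau_1$ and $\tau_2$ are heavy and $\tau_1\le\tau_2$. The winner is then the first entry of a heavy list, so its support exceeds $1/(2s)$.

*Case 2: More than half of the voters have light lists.* Let $Q$ be the distribution of the ranking of a uniformly random voter with a light list. With probability at least $2^{-k}$, every seat has a light list. Conditioned on this, the seats are independent draws from $Q$. We work under this conditioning.

Let $G$ be the set in Lemma B.1 for $Q$ and $b=a^*$. Every member of $G$ has support at least $\beta/(2s)$ in the whole electorate.

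Under $Q$, each list has probability at most $1/s$, so $\Pr[\tau_1=\tau_2]\le1/s\le\beta/2$. By Lemma B.1 and the symmetry of $F$,
$$\mathbb E\big[\mathbf 1[\tau_1>\tau_2]\,F(\boldsymbol\tau)(G)\big]=\tfrac12\,\mathbb E\big[\mathbf 1[\tau_1\ne\tau_2]\,F(\boldsymbol\tau)(G)\big]\ge\beta/4.$$

The distributions on $Y$ with all probabilities at most $1/s$ form a polytope, whose vertices are the uniform distributions on $s$-element sets. Hence the distribution of $\boldsymbol\tau$ is a mixture of uniform distributions on boxes. Averaging (3) over this mixture gives
$$\Pr[f(\boldsymbol\tau)\in G]\ge\Pr[\tau_1>\tau_2\text{ and }g(\boldsymbol\tau)\in G]\ge\beta/4-\beta/8=\beta/8.$$
Removing the conditioning costs a factor of at most $2^k$, which gives the required bound. □

## B.2 Proof of Proposition 5.3

Let $L=\lceil\log_2m\rceil$.

**The rule.** Group the first $4L+4$ seats into $2L+2$ pairs. Each pair holding two different rankings yields one bit, which records whether its first ranking is lexicographically smaller than its second. The rule then takes one of two branches.

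- *Fewer than $L+1$ bits are produced.* Elect the first choice of the last seat.
- *At least $L+1$ bits are produced.* Compute the lottery $\mu$ that REWEIGHT outputs on the next $L$ seats with $\lambda=2$. Going through the alternatives in a fixed order, assign $\lceil2^L\mu(a)\rceil$ bit strings of length $L+1$ to each alternative $a$. This uses at most $2^L+m\le2^{L+1}$ strings, and any left over go to a fixed alternative. Elect the alternative assigned to the first $L+1$ bits.

**Welfare in each branch.** Condition on which pairs yield bits. By symmetry within each pair, the bits are independent and unbiased. They are also independent of the remaining $L+1$ seats.

In the second branch, each $a$ is therefore elected with probability at least $\mu(a)/2$. Since $2^L\ge m$, the bound (1) gives $\mathbb E[w(\mu)]\ge\gamma/(4e)$. This branch thus has expected welfare at least $\gamma/(8e)$.

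Let $\kappa$ be the probability that two independent draws have the same ranking, and let $p_a$ be the fraction of voters who rank $a$ first. By Lemma 3.1, the first branch has expected welfare at least $\gamma\sum_ap_a^2\ge\gamma\kappa$.

**Combining the branches.** If $\kappa\ge1/2$, both branches have expected welfare at least $\gamma/(8e)$. If $\kappa<1/2$, each of the $2L+2$ pairs independently yields a bit with probability greater than $1/2$. The second branch is then taken with probability at least $1/2$. In both cases the expected welfare is at least $\gamma/(16e)$. □
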